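\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tail}{\operatorname{tail}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Landmarks, Kriging and Low Rank Approximation\\ for Rough Kernels in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Nystr\"om approximation with $k$ landmarks can have nearly $k+1$ times the trace error of the best rank-$k$ approximation, however the landmarks are chosen. Existing guarantees remove this factor by adding landmarks or by making assumptions on the spectrum of the data. We show that the choice of kernel alone can remove it.

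For the Euclidean Laplace kernel, exactly $k$ landmarks come within an absolute constant of the best rank-$k$ error. The constant does not depend on the data, the dimension, the bandwidth, or $k$. For $n$ observations the landmarks can be found from $O(nk\log(2k))$ kernel evaluations. A constant factor also holds for every Mat\'ern kernel of smoothness $\nu<1$, and on the sphere for the tangent kernel of a two-layer ReLU network with a bias. The threshold is exact: for $\nu\geq1$, and for the Gaussian kernel, the worst factor is $k+1$. The main step is a dimension-free matrix inequality, which says that a rough kernel matrix dominates a constant multiple of the diagonal matrix of its leave-one-out Kriging variances.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A kernel matrix is often too large to keep, and a few observations must stand in for the rest. The Nystr\"om method chooses $k$ landmarks and reconstructs the matrix from their columns \citep{williams2001}. The trace of its error is the total Kriging variance left after a Gaussian process is observed at the landmarks \citep{stein1999}. The leading $k$ eigenvectors leave a smaller error, but each of them involves every observation. The ratio of the two errors measures the cost of using actual observations.

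For arbitrary positive definite matrices this cost is known. Some $k$ landmarks achieve the ratio $k+1$, and no smaller factor is possible \citep{deshpande2006,belabbas2009}. The same factor is attained by sampling from the leading eigenspace \citep{cortinovis2024,epperly2025}, with a distribution that \citet{belhadji2020} proposed for column selection. \citet{epperly2026} survey these results.

Two kinds of guarantee improve on $k+1$. The first adds landmarks. With $r\geq k$ of them, the ratio to the rank-$k$ error is at most $(r+1)/(r+1-k)$ \citep{guruswami2012}, and further oversampling permits fast algorithms \citep{musco2017,chen2025}. This does not compare approximations of equal size, since the rank-$r$ error can be arbitrarily smaller than the rank-$k$ error. The second kind restricts the spectrum. \citet{derezinski2020} obtain a factor independent of $k$ when the eigenvalues obey matching upper and lower power laws, with Mat\'ern kernels as a motivating example. They also show that a sharp drop in the spectrum can force a large factor. Guarantees for particular families of matrices are studied by \citet{fornace2024} and are a topic of the problem collection of \citet[Section~4.1]{amsel2026}.

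The spectrum belongs to the data as much as to the kernel. Tight clusters produce sharp drops under any continuous kernel. These results therefore leave a basic question open: for the kernels used in learning, can the data force a factor that grows with $k$? We settle this question for the whole Mat\'ern family, including the Laplace kernel $e^{-\|x-y\|_2}$, and for the Gaussian kernel.

The question reduces to comparing a kernel matrix with its leave-one-out variances. In a fixed dimension, conditional variances and smallest eigenvalues are classically estimated through the distances between neighboring points \citep{pitt1978,narcowich1991,ball1992,schaback1995}. Those estimates have constants that depend on the dimension. We instead let the variance of each observation define its scale, and work with entrywise products of Gaussian kernel matrices. The dimension never enters the calculation.

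\paragraph{Main Results}
An informal account follows, with the section in which each result is proved.
\begin{description}
\item{Landmarks and leave-one-out variances (Section~\ref{sec:landmarks}).}
For any strictly positive definite kernel, the worst ratio over all data sets is determined by sets of $k+1$ points. It is the least $\gamma$ for which all their kernel matrices satisfy $\diag(v)\preceq\gamma K$, where $v$ lists the leave-one-out variances (Proposition~\ref{prop:reduction}).

\item{Smoothing without dimension (Section~\ref{sec:scales}).}
If a rough function of bounded norm equals one at an observation and zero at all the others, then so does a smoother function of bounded norm (Lemma~\ref{lem:smoothing}).

\item{Rough kernels (Section~\ref{sec:rough}).}
For the Laplace kernel and every Mat\'ern kernel with $\nu<1$, we prove $\diag(v)\preceq CK$ on every finite set in every dimension (Theorem~\ref{thm:variance}). Hence $k$ efficiently chosen landmarks are within a constant of the best rank-$k$ approximation (Theorem~\ref{thm:landmarks}). The factor $k+1$ also disappears from the entrywise bound for maximum volume landmarks (Corollary~\ref{cor:volume}). The results extend to other norms, noisy observations, and a neural tangent kernel (Corollary~\ref{cor:others}).

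\item{The threshold (Section~\ref{sec:smooth}).}
The worst ratio is exactly $k+1$ for every Mat\'ern kernel with $\nu\geq1$ and for the Gaussian kernel. It is at least $(k+1)/2$ for the $\ell_1$ Laplace kernel (Theorem~\ref{thm:threshold}).
\end{description}

\paragraph{Notation and Organization}
We write $M\preceq N$ when $N-M$ is positive semidefinite, $M_J$ for the principal submatrix on $J$, and $\ee_i$ for a coordinate vector. Eigenvalues are listed in decreasing order. Section~\ref{sec:landmarks} is linear algebra. Sections~\ref{sec:scales} and~\ref{sec:rough} prove the upper bound. Section~\ref{sec:smooth} gives the lower bounds and does not depend on that proof.

\section{Landmarks and Leave-One-Out Variances}
\label{sec:landmarks}
We first define the ratio to be bounded. We then express its worst case through a quantity that involves no choice of landmarks.

\subsection{Kriging Error and the Spectral Benchmark}
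A data set consists of distinct points $x_1,\ldots,x_n$ with weights $w_i>0$. All kernels below are strictly positive definite. Let $K$ be the kernel matrix of the points, and put $W=\diag(w)$ and $A=W^{1/2}KW^{1/2}$.

\begin{definition}[Landmark ratio]
For $1\leq k<n$ and a set $S$ of $k$ indices, put
\[
 \widehat A(S)=A_{:,S}A_S^{-1}A_{S,:},\qquad
 \err(S)=\tr\bigl(A-\widehat A(S)\bigr),\qquad
 \tail_k=\sum_{j>k}\lambda_j(A).
\]
The \emph{landmark ratio} $\Gamma_k$ of a kernel is the supremum of $\min_{|S|=k}\err(S)/\tail_k$ over all data sets with $n>k$. The points may lie in any $\R^d$ unless a domain is specified.
\end{definition}

Here $\tail_k$ is the least trace-norm error of a rank-$k$ matrix, so $\err(S)\geq\tail_k$. Integer weights describe repeated observations. The ratio is continuous in the weights and unchanged by their common scaling, so unweighted data with repetitions give the same supremum.

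\begin{definition}[Leave-one-out variances]
For a positive definite matrix $M$, put
\begin{equation}
 v_i(M)=\frac1{(M^{-1})_{ii}}=\max\{v:\ v\,\ee_i\ee_i^\top\preceq M\},
 \qquad V(M)=\diag(v_i(M)).
 \label{eq:loo}
\end{equation}
Let $\gamma(M)$ be the least $\gamma$ such that $V(M)\preceq\gamma M$.
\end{definition}

For a Gaussian vector with covariance $M$, the number $v_i(M)$ is the variance of coordinate $i$ given all the others. By the Schur complement formula,
\begin{equation}
 \err(S)=\sum_{i\notin S}v_i(A_{S\cup\{i\}}).
 \label{eq:err}
\end{equation}
Each term $v_i(M)\ee_i\ee_i^\top$ can be subtracted from $M$ on its own without losing positive semidefiniteness. The number $1/\gamma(M)$ is the fraction of these terms that can be subtracted together. Equivalently, $\gamma(M)$ is the largest eigenvalue of $V(M)^{1/2}M^{-1}V(M)^{1/2}$, which is $M^{-1}$ rescaled to unit diagonal. Thus $\gamma(M)$ is at most the order of $M$, and $\gamma(DMD)=\gamma(M)$ for positive diagonal $D$. In particular $\gamma(A_J)=\gamma(K_J)$.

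\subsection{Reduction to $k+1$ Observations}
Let $U\in\R^{n\times k}$ have orthonormal columns. By the Cauchy--Binet formula,
\begin{equation}
 \Prob(S)=\det(U_{S,:})^2,\qquad |S|=k,
 \label{eq:dpp}
\end{equation}
is a probability distribution. It is the projection determinantal point process used by \citet{belhadji2020}. Adaptive randomized pivoting samples it in $O(nk^2)$ operations \citep{cortinovis2024,epperly2025}.

\begin{proposition}[The worst data set has $k+1$ points]
\label{prop:reduction}
If $S$ has the law \eqref{eq:dpp}, then
\begin{equation}
 \E\,\err(S)\leq\Bigl(\max_{|J|=k+1}\gamma(K_J)\Bigr)\tr\bigl((I-UU^\top)A\bigr).
 \label{eq:reduction}
\end{equation}
Moreover, $\Gamma_k$ equals the supremum of $\gamma(K)$ over the kernel matrices of $k+1$ distinct points.
\end{proposition}
\begin{proof}
For $J=\{i_0<\cdots<i_k\}$, let $z_J\in\R^n$ vanish outside $J$ and have entries $z_J(i_a)=(-1)^a\det U_{J\setminus\{i_a\},:}$. For $y\in\R^n$, expansion along the first column gives $y^\top z_J=\det\,[y,U]_{J,:}$. By Cauchy--Binet,
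\[
 \sum_J(y^\top z_J)^2=\det\bigl([y,U]^\top[y,U]\bigr)=y^\top(I-UU^\top)y.
\]
Hence $\sum_Jz_Jz_J^\top=I-UU^\top$. Group the terms of \eqref{eq:err} by $J=S\cup\{i\}$ to get
\[
 \E\,\err(S)=\sum_J\sum_{i\in J}z_J(i)^2v_i(A_J)
 \leq\sum_J\gamma(A_J)\,z_J^\top Az_J.
\]
This proves \eqref{eq:reduction}. When $U$ holds the leading $k$ eigenvectors of $A$, the trace in \eqref{eq:reduction} is $\tail_k$, so $\Gamma_k$ is at most the stated supremum. Conversely, give $k+1$ points the weights $w_i=1/v_i(K)$. Every $S$ then has $\err(S)=1$, while $\tail_k=\lambda_{k+1}(A)=1/\gamma(K)$.
\end{proof}

Counting over sets of size $k+1$ is the device of \citet{deshpande2006}. With the trivial estimate $\gamma(K_J)\leq k+1$, inequality \eqref{eq:reduction} is the Nystr\"om bound of \citet{cortinovis2024}. Our task is to replace that estimate by a constant.

\section{Scales and Entrywise Products}
\label{sec:scales}
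The kernels of interest are mixtures of Gaussian kernels, and entrywise multiplication convolves their mixing measures. After recording this correspondence, we prove three inequalities for entrywise products. The last of them lets us improve the tail of a mixing measure while keeping a leave-one-out variance bounded below.

\subsection{Gaussian Scale Mixtures}
Write $M\circ N$ for the entrywise product and $M^{\circ m}$ for the entrywise power, with $M^{\circ0}=\one\one^\top$. By the Schur product theorem, $M\preceq M'$ implies $M\circ N\preceq M'\circ N$ whenever $N\succeq0$. Products of vectors, such as $zg$ and $g^2$, are also entrywise. For $M\succeq0$ put $\|z\|_M=(z^\top Mz)^{1/2}$. Since $\|zg\|_M^2=z^\top(gg^\top\circ M)z$,
\begin{equation}
 gg^\top\preceq a^2B\quad\Longrightarrow\quad\|zg\|_M\leq a\|z\|_{B\circ M}.
 \label{eq:multiplier}
\end{equation}

Fix distinct points $x_1,\ldots,x_n\in\R^d$ and let $G_t=(e^{-t\|x_i-x_j\|_2^2})_{ij}$. This matrix has unit diagonal and is positive definite for $t>0$. We call $t$ its frequency. For a finite measure $\eta$ on $[0,\infty)$ put $G[\eta]=\int G_t\,d\eta(t)$. Then
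\[
 G[\eta]\circ G[\eta']=G[\eta*\eta'],\qquad
 \eta\leq\eta'\ \Longrightarrow\ G[\eta]\preceq G[\eta'].
\]
Thus a pointwise comparison of two mixing densities compares the matrices in every dimension.

\begin{definition}[Rough kernels]
\label{def:rough}
Let $0<\alpha<1$ and $\Lambda\geq1$. A kernel is \emph{$(\alpha,\Lambda)$-rough} if it equals $\int_0^\infty e^{-t\|x-y\|_2^2}\mu(t)\,dt$ for a probability density $\mu$ with
\[
 \mu(t)\leq\Lambda(1+t)^{-1-\alpha}\quad(t>0),\qquad
 \mu(t)\geq\Lambda^{-1}t^{-1-\alpha}\quad(t\geq1).
\]
\end{definition}

The Mat\'ern kernel of smoothness $\nu>0$ is the mixture with density
\begin{equation}
 \mu_\nu(t)=\frac{t^{-1-\nu}e^{-1/(4t)}}{4^\nu\,\Gamma(\nu)}.
 \label{eq:matern}
\end{equation}
It is rough, with $\alpha=\nu$, when $\nu<1$. The case $\nu=1/2$ is the Laplace kernel. A change of bandwidth only rescales the points, so we omit it.

The kernel $\exp(-\|x-y\|_2^{2\alpha})$ is also rough for $0<\alpha<1$. Its mixing density $\varphi_\alpha$ is the one-sided stable density, which is bounded, continuous, positive on $(0,\infty)$, and asymptotic to $\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$ \citep[Chapter~2]{zolotarev1986}. For the Laplace kernel, $\varphi_{1/2}=\mu_{1/2}$ is explicit.

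\subsection{Three Product Inequalities}
The first inequality raises a small variance to a constant one. It rests on the observation behind the determinant inequality of \citet{oppenheim1930}.

\begin{lemma}[Powers increase a variance]
\label{lem:power}
If $M\succeq v\,\ee_i\ee_i^\top$ with $v\geq0$ and $M_{ii}=1$, then $M^{\circ m}\succeq(1-e^{-mv})\,\ee_i\ee_i^\top$ for every integer $m\geq1$.
\end{lemma}
\begin{proof}
Put $R=M-v\,\ee_i\ee_i^\top\succeq0$. The matrices $M^{\circ m}$ and $R^{\circ m}\succeq0$ differ only in entry $(i,i)$, by $1-(1-v)^m\geq1-e^{-mv}$.
\end{proof}

The second turns separate bounds at the observations into a joint bound. It also follows from the inequality $\log(M\circ N)\succeq(\log M+\log N)\circ I$ of \citet{ando1979}.

\begin{lemma}[A square controls all variances]
\label{lem:square}
Every positive definite $M$ satisfies $M\circ M\succeq V(M)^2$.
\end{lemma}
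\begin{proof}
After a diagonal rescaling we may assume $V(M)=I$, so that $M^{-1}$ has unit diagonal. The matrices $X=M^{-1}\otimes I$ and $Y=I\otimes M^{-1}$ commute and are positive definite. The arithmetic--geometric mean inequality gives $(XY)^{-1}+X+Y\succeq3I$. Its principal submatrix on the indices $(i,i)$ reads $M\circ M+I+I\succeq3I$.
\end{proof}

The third says that $zg$ is small when $zg^2$ is small. It is a matrix form of the fact that $m+1$ exchangeable indicators have correlation at least $-1/m$; see \citet{diaconis1977} on finite exchangeability.

\begin{lemma}[A moment inequality]
\label{lem:moment}
Let $gg^\top\preceq B$, let $M\succeq0$, and let $m\geq1$ be an integer. For a vector $z$ put
\[
 Q_0=\|z\|^2_{B^{\circ(m+1)}\circ M},\qquad
 Q_1=\|zg\|^2_{B^{\circ m}\circ M},\qquad
 Q_2=\|zg^2\|^2_{B^{\circ(m-1)}\circ M}.
\]
Then $Q_1\leq\sqrt{Q_0Q_2}+Q_0/(m+1)$.
\end{lemma}
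\begin{proof}
Put $R=B-gg^\top\succeq0$. For $0\leq r\leq m+1$ the number
\[
 \omega_r=\binom{m+1}{r}\,z^\top\bigl((gg^\top)^{\circ r}\circ R^{\circ(m+1-r)}\circ M\bigr)z
\]
is nonnegative. The binomial theorem, applied entry by entry, gives
\[
 \sum_r\omega_r=Q_0,\qquad\sum_rr\omega_r=(m+1)Q_1,\qquad
 \sum_rr(r-1)\omega_r=(m+1)mQ_2.
\]
By Cauchy--Schwarz, $(\sum_rr\omega_r)^2\leq(\sum_r\omega_r)(\sum_rr^2\omega_r)$. Hence $Q_1^2\leq Q_0Q_2+Q_0Q_1/(m+1)$, and solving this quadratic inequality proves the claim.
\end{proof}

\subsection{Smoothing a Cardinal Function}
For $\theta>0$ define
\[
 P_\theta=\int_0^\infty\theta(1+t)^{-1-\theta}G_t\,dt.
\]
The inequality $\ee_i\ee_i^\top\preceq CP_\theta$ says that the reproducing kernel space of this mixture contains a cardinal function of squared norm at most $C$: a function equal to one at $x_i$ and zero at the other observations. Larger $\theta$ requires a smoother function.

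We use two pieces of notation. For $T>0$ put $L_T=T^{-1}\int_0^TG_t\,dt$, put $L_0=G_0$, and abbreviate $\|z\|_{L_T}$ to $\|z\|_T$. Let $\eta$ be a probability measure on $[0,s]$, with $s\leq T$. Its convolution with the uniform law on $[0,T]$ is supported in $[0,2T]$. The density of this convolution is at most $1/T$, with equality on $[s,T]$. Therefore
\begin{align}
 G[\eta]\circ L_T&\preceq2L_{2T},\label{eq:upper}\\
 L_T&\preceq G[\eta]\circ L_T+(s/T)L_s.\label{eq:lower}
\end{align}

Say that a vector $g$ has \emph{type} $(a,s)$, with $a>0$, if $gg^\top\preceq a^2G[\eta]$ for some probability measure $\eta$ on $[0,s]$. Its entries are then at most $a$ in absolute value, and either parameter may be increased. If $g'$ has type $(a',s')$, the product $gg'$ has type $(aa',s+s')$. The vectors $g\pm g'$ have type $(a+a',\max\{s,s'\})$, because
\[
 (g\pm g')(g\pm g')^\top\preceq(a+a')\bigl(gg^\top/a+g'g'^\top/a'\bigr).
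\]

The next proof splits $\ee_i$ by frequency and uses $\ee_i=\ee_i^2$. In the square, each high-frequency piece is multiplied by a partial sum that nearly vanishes at the other observations. Lemma~\ref{lem:moment} converts this into a gain in norm. The telescoping of the square is the standard one from paradifferential calculus \citep{meyer1981}.

\begin{lemma}[Smoothing]
\label{lem:smoothing}
Let $0<\alpha<1$, $\beta=9\alpha/8$, and $C_0\geq1$. There is a constant $C_1$, depending only on $\alpha$ and $C_0$, such that for every finite set of distinct points and every index $i$,
\[
 \ee_i\ee_i^\top\preceq C_0P_\alpha\quad\Longrightarrow\quad\ee_i\ee_i^\top\preceq C_1P_\beta.
\]
\end{lemma}
\begin{proof}
All constants $C$, and those implied by $\lesssim$, depend only on $\alpha$ and $C_0$. Fix $z$ with $\|z\|_{P_\beta}=1$. We must show that $|z_i|\lesssim1$. For $T\geq1$, comparing densities gives $L_T\preceq CT^\beta P_\beta$. Together with \eqref{eq:multiplier} and \eqref{eq:upper}, this yields
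\begin{equation}
 \|z\|_T\lesssim T^{\beta/2},\qquad
 \|zg\|_T\lesssim aT^{\beta/2}\quad\text{for $g$ of type $(a,T)$ and $T\geq1$.}
 \label{eq:basic}
\end{equation}

\emph{Splitting by frequency.}
For $t\geq0$, the least $j\geq0$ with $t\leq2^j$ has $2^j\leq2(1+t)$. Comparing densities therefore gives
\[
 \ee_i\ee_i^\top\preceq M:=\sum_{j\geq0}M_j,\qquad M_j=C2^{-j\alpha}L_{2^j}.
\]
Put $y=M^{-1}\ee_i$ and $f_j=M_jy$. Then $y^\top M_jy\leq y^\top My\leq1$, and Cauchy--Schwarz gives
\begin{equation}
 \ee_i=\sum_{j\geq0}f_j,\qquad f_jf_j^\top\preceq C2^{-j\alpha}L_{2^j}.
 \label{eq:pieces}
\end{equation}
Set $g_j=f_0+\cdots+f_j$, $g_{-1}=0$, and $h_j=g_j+g_{j-1}$. Summing geometric series shows that $g_j$ and $h_j$ have type $(C,2^j)$, and that
\begin{equation}
 g_j-g_l\ \text{ has type }\ (C2^{-l\alpha/2},2^j)\qquad(0\leq l\leq j).
 \label{eq:difference}
\end{equation}
We will bound the quantity
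\[
 \Omega=\sum_{j\geq0}2^{-j\alpha/2}\|zh_j\|_{2^{j+1}}.
\]
It is finite, since $\|zh_j\|_T\leq C\sum_r|z_r|$ for every $j$ and $T$.

\emph{Telescoping the square.}
Since $g_j^2-g_{j-1}^2=f_jh_j$ and $g_j^2\to\ee_i$, every $q\geq-1$ satisfies
\begin{equation}
 z_i\ee_i=zg_q^2+\sum_{j>q}zf_jh_j.
 \label{eq:telescope}
\end{equation}
For $0\leq s\leq2^j$, equations \eqref{eq:multiplier}, \eqref{eq:pieces}, and \eqref{eq:upper} give
\[
 \|zf_jh_j\|_s\lesssim2^{-j\alpha/2}\|zh_j\|_{L_{2^j}\circ L_s}
 \lesssim2^{-j\alpha/2}\|zh_j\|_{2^{j+1}}.
\]
Also $\|z_i\ee_i\|_s=|z_i|$ for every $s$. Apply the triangle inequality to \eqref{eq:telescope}, first with $q=-1$ and $s=0$, and then with $q\geq0$ and $s=2^{q+1}$. We obtain
\begin{equation}
 |z_i|\lesssim\Omega,\qquad\|zg_q^2\|_{2^{q+1}}\lesssim\Omega\quad(q\geq0).
 \label{eq:squares}
\end{equation}

\emph{Bounding one term of $\Omega$.}
Fix $j\geq0$ and put
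\[
 T=2^{j+1},\qquad l=\lfloor j/3\rfloor,\qquad m=2^l,\qquad g=g_l.
\]
Then $T^{1/3}/2\leq m\leq T^{1/3}$ and $m(m+1)\leq T$. By \eqref{eq:difference}, the vector $h_j-2g$ has type $(CT^{-\alpha/6},T)$. This includes $j=0$, where it equals $-f_0$. The vector $g_{j+1}^2-g^2=(g_{j+1}-g)(g_{j+1}+g)$ has type $(CT^{-\alpha/6},2T)$. Hence \eqref{eq:basic}, and \eqref{eq:squares} with $q=j+1$, give
\begin{equation}
 \|zh_j\|_T\lesssim\|zg\|_T+T^{\beta/2-\alpha/6},\qquad
 \|zg^2\|_{2T}\lesssim\Omega+T^{\beta/2-\alpha/6}.
 \label{eq:truncate}
\end{equation}

The vector $g$ has type $(a,m)$ for a constant $a\geq1$. Thus $gg^\top\preceq a^2B$, where $B=G[\eta]$ and $\eta$ is a probability measure on $[0,m]$. For $r\leq m+1$, the measure $\eta^{*r}$ is supported in $[0,rm]\subseteq[0,T]$, so $B^{\circ r}\circ L_T\preceq2L_{2T}$ by \eqref{eq:upper}. Apply Lemma~\ref{lem:moment} to $g/a$, $B$, and $L_T$. With \eqref{eq:basic} and \eqref{eq:truncate}, it gives
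\[
 \|zg\|^2_{B^{\circ m}\circ L_T}
 \lesssim\|z\|_{2T}\|zg^2\|_{2T}+\frac{\|z\|_{2T}^2}{m}
 \lesssim T^{\beta/2}\Omega+T^{\beta-\alpha/6}.
\]
The last step uses $1/m\leq2T^{-1/3}\leq2T^{-\alpha/6}$. Next apply \eqref{eq:lower} to $\eta^{*m}$, with $s=m^2$:
\[
 \|zg\|_T^2\leq\|zg\|^2_{B^{\circ m}\circ L_T}+\frac{m^2}{T}\|zg\|_{m^2}^2.
\]
By \eqref{eq:basic} the last term is at most $CT^{-1/3}m^{2\beta}\leq CT^{\beta-\alpha/6}$. Taking square roots and returning to \eqref{eq:truncate}, we find
\begin{equation}
 \|zh_j\|_T\lesssim T^{\beta/4}\sqrt\Omega+T^{\beta/2-\alpha/12}.
 \label{eq:oneterm}
\end{equation}

\emph{Summing the terms.}
For $\beta=9\alpha/8$ we have $\beta/4-\alpha/2=-7\alpha/32$ and $\beta/2-\alpha/12-\alpha/2=-\alpha/48$. Multiply \eqref{eq:oneterm} by $2^{-j\alpha/2}$ and sum over $j$. Both geometric series converge, so $\Omega\lesssim\sqrt\Omega+1$. Since $\Omega$ is finite, it follows that $\Omega\lesssim1$. Now \eqref{eq:squares} gives $|z_i|\lesssim1$.
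\end{proof}

\section{Rough Kernels in Any Dimension}
\label{sec:rough}
We now group the observations by the size of their variances. Lemmas~\ref{lem:power} and~\ref{lem:square} control one group at a time. Used alone, they would charge every group to the same high frequencies, and the bound would grow with the number of groups. After smoothing, these charges form a geometric series. The landmark guarantees then follow from Section~\ref{sec:landmarks}.

\subsection{The Variance Inequality}
\begin{theorem}[A rough kernel dominates its leave-one-out variances]
\label{thm:variance}
For $0<\alpha<1$ and $\Lambda\geq1$ there is a constant $C_*=C_*(\alpha,\Lambda)$ with the following property. The matrix $K$ of an $(\alpha,\Lambda)$-rough kernel on any finite set of distinct points, in any dimension, satisfies
\[
 V(K)\preceq C_*K.
\]
\end{theorem}
\begin{proof}
Constants depend only on $\alpha$ and $\Lambda$. Write $v_i=v_i(K)\in(0,1]$, let $\mu$ be the mixing density, and put $H=(\exp(-\|x_i-x_j\|_2^{2\alpha}))_{ij}$. Definition~\ref{def:rough} and the lower bound on $\varphi_\alpha$ give a constant $c>0$ with
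\begin{equation}
 v_i\ee_i\ee_i^\top\preceq K\circ G_1=\int_1^\infty\mu(t-1)G_t\,dt
 \preceq\Lambda\int_1^\infty t^{-1-\alpha}G_t\,dt\preceq c^{-1}H.
 \label{eq:stable}
\end{equation}

Fix an integer $\ell\geq0$ and put $\tau=\tau_\ell=2^{\ell/\alpha}$. Let $\Pi_\ell$ be the diagonal projection onto the indices with $v_i\geq2^{-\ell}$. Write
\[
 P_\theta^\tau=\int_0^\infty\theta(1+t)^{-1-\theta}G_{\tau t}\,dt
\]
for the matrix $P_\theta$ of the rescaled points $\sqrt\tau\,x_1,\ldots,\sqrt\tau\,x_n$. If $v_i\geq2^{-\ell}$, then \eqref{eq:stable}, Lemma~\ref{lem:power}, and the upper bound on $\varphi_\alpha$ give
\[
 (1-e^{-c})\,\ee_i\ee_i^\top\preceq H^{\circ2^\ell}
 =\int_0^\infty\varphi_\alpha(t)G_{\tau t}\,dt\preceq CP_\alpha^\tau.
\]
Apply Lemma~\ref{lem:smoothing} to the rescaled points. It shows that $v_i(P_\beta^\tau)\geq1/C_1$ for all these indices, where $\beta=9\alpha/8$. By Lemma~\ref{lem:square},
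\[
 \Pi_\ell\preceq C_1^2\,P_\beta^\tau\circ P_\beta^\tau.
\]
The probability density $\rho(t)=\beta(1+t)^{-1-\beta}$ is decreasing, so $(\rho*\rho)(t)\leq2\rho(t/2)\leq2^{2+\beta}\rho(t)$. Hence $\Pi_\ell\preceq CP_\beta^\tau$. Entrywise multiplication by $G_\tau$ leaves $\Pi_\ell$ unchanged and shifts the frequencies on the right by $\tau$. After a change of variable,
\begin{equation}
 \Pi_\ell\preceq C\tau_\ell^\beta\int_{\tau_\ell}^\infty t^{-1-\beta}G_t\,dt.
 \label{eq:onescale}
\end{equation}

The least $\ell\geq0$ with $v_i\geq2^{-\ell}$ has $v_i\leq2\cdot2^{-\ell}$, and $2^{-\ell}=\tau_\ell^{-\alpha}$. Summing \eqref{eq:onescale} therefore gives
\[
 V(K)\preceq2\sum_{\ell\geq0}\tau_\ell^{-\alpha}\Pi_\ell
 \preceq C\int_1^\infty\Bigl(\sum_{\ell:\,\tau_\ell\leq t}\tau_\ell^{\beta-\alpha}\Bigr)t^{-1-\beta}G_t\,dt.
\]
Because $\beta>\alpha$, the inner sum is at most $Ct^{\beta-\alpha}$. Thus $V(K)\preceq C\int_1^\infty t^{-1-\alpha}G_t\,dt\preceq C\Lambda K$.
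\end{proof}

In particular $C_*^{-1}\min_iv_i(K)\leq\lambda_n(K)\leq\min_iv_i(K)$. The upper bound holds for every kernel and is the uncertainty relation of \citet{schaback1995}. For rough kernels the theorem reverses it, uniformly in the dimension.

\subsection{Choosing the Landmarks}
\begin{theorem}[Exactly $k$ landmarks suffice]
\label{thm:landmarks}
Every $(\alpha,\Lambda)$-rough kernel has $\Gamma_k\leq C_*$ for all $k$. More precisely, fix a data set and $1\leq k<n$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] Sampling \eqref{eq:dpp} from the leading $k$ eigenvectors of $A$ gives $\E\,\err(S)\leq C_*\tail_k$.
\item[(ii)] A randomized algorithm using $O(nk\log(2k))$ kernel evaluations and $O(nk^2\log^2(2k))$ further arithmetic operations returns $k$ landmarks with $\err(S)\leq20C_*\tail_k$, with probability at least $4/5$.
\end{enumerate}
For the Laplace kernel $C_*$ is an absolute constant. For a Mat\'ern kernel with $\nu<1$ it depends only on $\nu$.
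\end{theorem}
\begin{proof}
Part (i) combines Proposition~\ref{prop:reduction} and Theorem~\ref{thm:variance}. For (ii) we use the recursive sampling algorithm of \citet{musco2017}. For some $s=O(k\log(2k))$, with probability at least $9/10$ it reads $O(ns)$ entries of $A$, takes $O(ns^2)$ operations, and returns a factored positive semidefinite matrix $\widetilde A$ of rank at most $s$ with
\[
 \widetilde A\preceq A\preceq\widetilde A+(\tail_k/k)I.
\]
Compute the leading $k$ eigenvectors $U$ of $\widetilde A$ from its factor. On this event,
\[
 \tr(U^\top AU)\geq\sum_{j\leq k}\lambda_j(\widetilde A)\geq\sum_{j\leq k}\lambda_j(A)-\tail_k,
\]
so $\tr((I-UU^\top)A)\leq2\tail_k$. Sampling \eqref{eq:dpp} then has expected error at most $2C_*\tail_k$. By Markov's inequality, the error exceeds ten times this bound with probability at most $1/10$.
\end{proof}

Since no set has error below $\tail_k$, part (ii) is also a constant-factor approximation algorithm for minimizing the total Kriging variance with exactly $k$ observations.

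\paragraph{The sampling law matters.}
The spectral bounds of \citet{derezinski2020} control volume sampling, in which $\Prob(S)$ is proportional to $\det A_S$. That law does not satisfy part (i). When $n=k+1$, its expected error is $(k+1)/\tr A^{-1}$. Take $k$ fixed points with unit weights, and let one more point approach one of them. Exactly one eigenvalue tends to zero, so the ratio of this expected error to $\tail_k$ tends to $k+1$. This happens even for the Laplace kernel on a line.

\paragraph{Entrywise error.}
For a general positive definite matrix, landmarks of maximum determinant have entrywise error at most $(k+1)\lambda_{k+1}(A)$ \citep{goreinov2001}. The variance inequality removes this factor as well.

\begin{corollary}[Locally maximum volume]
\label{cor:volume}
For an $(\alpha,\Lambda)$-rough kernel, suppose $|S|=k<n$ and no exchange of one landmark increases $\det A_S$. Then every entry of $A-\widehat A(S)$ has absolute value at most $C_*\lambda_{k+1}(A)$.
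\end{corollary}
\begin{proof}
Fix $j\notin S$ and put $J=S\cup\{j\}$. Since $v_i(A_J)=\det A_J/\det A_{J\setminus\{i\}}$, the hypothesis gives $v_i(A_J)\geq v_j(A_J)$ for all $i\in J$. Hence $v_j(A_J)I\preceq V(A_J)\preceq C_*A_J$, and eigenvalue interlacing gives $v_j(A_J)\leq C_*\lambda_{k+1}(A)$. This bounds the diagonal of the residual. The residual is positive semidefinite, so the bound holds for all its entries.
\end{proof}

\subsection{Other Norms, Noise, and Tangent Kernels}
Independence of the dimension allows the data to be embedded in a larger space before the theorem is applied. It also allows comparison with kernels given by power series. The tangent kernel of a two-layer ReLU network on unit vectors is $N(\langle x,y\rangle)$, where
\[
 N(u)=\frac{2u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi}
\]
\citep{bietti2019}. Appending a constant input $b>0$ as a bias gives a multiple of $F_b(\langle x,y\rangle)$, with $F_b(u)=N((u+b^2)/(1+b^2))$. The comparison of such kernels with the Laplace kernel is due to \citet{geifman2020} and \citet{chenxu2021}. We repeat the coefficient argument of the latter to show that its constants do not involve the dimension.

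\begin{corollary}[Further kernels]
\label{cor:others}
Theorems~\ref{thm:variance} and~\ref{thm:landmarks} and Corollary~\ref{cor:volume} also hold in the following cases.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] The kernel is $e^{-\|x-y\|_p}$ with $1<p\leq2$. The constant depends only on $p$.
\item[(ii)] The matrix is $K+\sigma^2I$, where $K$ is a Euclidean Laplace kernel matrix. The constant is absolute.
\item[(iii)] The kernel is $F_b(\langle x,y\rangle)$ on a unit sphere of any dimension. The constant depends only on $b$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case it suffices to bound $\gamma$. We use two facts from \citet{schoenberg1938}. A symmetric matrix with zero diagonal consists of squared Euclidean distances exactly when its quadratic form is nonpositive on $\one^\perp$. The matrices $(\|x_i-x_j\|_p^q)_{ij}$ have this property for $0<q\leq p\leq2$.

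(i) Choose points $y_i$ with $\|y_i-y_j\|_2^2=\|x_i-x_j\|_p^p$. The kernel becomes $\exp(-\|y_i-y_j\|_2^{2/p})$, which is rough with $\alpha=1/p$.

(ii) Put $r_{ij}=\|x_i-x_j\|_2$ and $\delta=\log(1+\sigma^2)$. The matrices $(r_{ij}^2)$, $(r_{ij})$, and $\one\one^\top-I$ are all nonpositive on $\one^\perp$. Expanding $(r_{ij}+\delta)^2$ therefore gives points with $\|y_i-y_j\|_2=r_{ij}+\delta$ for $i\neq j$. Their Laplace kernel matrix is $(K+\sigma^2I)/(1+\sigma^2)$.

(iii) On the sphere the Laplace kernel is $F(\langle x,y\rangle)$, where
\[
 F(u)=e^{-\sqrt{2-2u}}=\int_0^\infty e^{-2t}e^{2tu}\mu_{1/2}(t)\,dt.
\]
All Taylor coefficients of $F$ at zero are positive. With $\chi(u)=1/2+\arcsin(u)/\pi$, we have $N(u)=1/\pi+u\chi(u)+\int_0^u\chi$. Thus $N$ has nonnegative coefficients, infinitely many of them nonzero, and all coefficients of $F_b$ are positive.

Both $F$ and $F_b$ are analytic in the disk $|u|<1+2b^2$ slit along $[1,\infty)$. Each has the form $c_0-c_1\sqrt{1-u}+O(|1-u|)$ near $u=1$, with $c_1>0$. By the transfer theorem of \citet{flajolet1990}, the $r$th coefficient of such a function is asymptotic to $c_1r^{-3/2}/(2\sqrt\pi)$. The ratios of corresponding coefficients of $F_b$ and $F$ therefore lie in an interval $[c,C]\subset(0,\infty)$ that depends only on $b$. Every matrix $(\langle x_i,x_j\rangle^r)_{ij}$ is positive semidefinite, so the two kernel matrices satisfy $cK\preceq K_b\preceq CK$. By \eqref{eq:loo},
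\[
 V(K_b)\preceq CV(K)\preceq CC_*K\preceq(CC_*/c)K_b.\qedhere
\]
\end{proof}

\section{Smooth Kernels and the Threshold}
\label{sec:smooth}
A smooth process is nearly affine on a small cluster. If the cluster satisfies exactly one affine relation, that relation determines every leave-one-out prediction. We show that this forces the largest possible ratio, so the restriction $\nu<1$ is necessary.

\begin{lemma}[One dominant relation]
\label{lem:relation}
Let $M_\varepsilon$ be positive definite matrices of order $k+1$, and let $z$ be a fixed vector with no zero entry. Suppose there are $a_\varepsilon>0$ such that, as $\varepsilon\to0$,
\[
 z^\top M_\varepsilon z=o(a_\varepsilon),\qquad
 y^\top M_\varepsilon y\geq a_\varepsilon\|y\|_2^2\quad\text{for all }y\perp z.
\]
Then $\gamma(M_\varepsilon)\to k+1$.
\end{lemma}
\begin{proof}
Normalize $\|z\|_2=1$. By the Courant--Fischer theorem, $\lambda_k(M_\varepsilon)\geq a_\varepsilon$ and $\lambda_{k+1}(M_\varepsilon)=o(a_\varepsilon)$. A unit eigenvector $u$ for the latter satisfies $a_\varepsilon(1-\langle u,z\rangle^2)\leq z^\top M_\varepsilon z$, so $uu^\top\to zz^\top$. It follows that $\lambda_{k+1}(M_\varepsilon)M_\varepsilon^{-1}\to zz^\top$. Rescaled to unit diagonal, $M_\varepsilon^{-1}$ tends to the matrix with entries $\operatorname{sign}(z_iz_j)$, whose largest eigenvalue is $k+1$.
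\end{proof}

\begin{theorem}[The ratio beyond the threshold]
\label{thm:threshold}
Let $k\geq1$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] Every Mat\'ern kernel with $\nu\geq1$ has $\Gamma_k=k+1$, already in dimension $\max\{1,k-1\}$.
\item[(ii)] The Gaussian kernel has $\Gamma_k=k+1$, already on a line.
\item[(iii)] The kernel $e^{-\|x-y\|_1}$ has $\Gamma_k\geq(k+1)/2$, already in dimension $\lfloor\log_2(k+1)\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduction}, we have $\Gamma_k\leq k+1$, and it suffices to bound $\gamma$ from below on $k+1$ points.

(i) Write the kernel as $\kappa(\|x-y\|_2)$. Two points at distance $\varepsilon$ have $\gamma=1+\kappa(\varepsilon)\to2$, which settles $k=1$. Let $k\geq2$. From \eqref{eq:matern}, as $r\to0$,
\[
 1-\kappa(r)\sim\frac{r^2}{4(\nu-1)}\quad(\nu>1),\qquad
 1-\kappa(r)\sim\frac{r^2}{2}\log\frac1r\quad(\nu=1).
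\]
In $\R^{k-1}$ take $p_0=0$, $p_j=\ee_j$ for $1\leq j<k$, and $p_k=-\sum_{j=1}^{k-1}\ee_j$. Put $R_{ij}=\|p_i-p_j\|_2^2$ and $b_\varepsilon=1-\kappa(\varepsilon)$. In both cases the kernel matrix of the points $\varepsilon p_i$ is
\[
 K_\varepsilon=\one\one^\top-b_\varepsilon\bigl(R+o(1)\bigr).
\]
For $y\perp\one$ we have $-y^\top Ry=2\|\sum_iy_ip_i\|_2^2$. This vanishes exactly on the multiples of $z=(-k,1,\ldots,1)$. Hence $z^\top K_\varepsilon z=o(b_\varepsilon)$, and $-R$ is positive definite on $\{\one,z\}^\perp$. By the Schur complement criterion, $D\one\one^\top-R$ is positive definite on $z^\perp$ for a sufficiently large number $D$. Once $b_\varepsilon\leq1/D$,
\[
 K_\varepsilon\succeq b_\varepsilon\bigl(D\one\one^\top-R-o(1)\bigr).
\]
Lemma~\ref{lem:relation} applies with $a_\varepsilon$ a small fixed multiple of $b_\varepsilon$.

(ii) Take the points $0,\varepsilon,\ldots,k\varepsilon$. Up to a diagonal rescaling, their kernel matrix is
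\[
 M_\varepsilon=(e^{2\varepsilon^2ij})_{0\leq i,j\leq k}
 =\sum_{r\geq0}\frac{(2\varepsilon^2)^r}{r!}\,q_rq_r^\top,\qquad q_r=(i^r)_{i=0}^k,
\]
with $q_0=\one$. The vector $z_i=(-1)^i\binom ki$ is orthogonal to $q_0,\ldots,q_{k-1}$, which span $z^\perp$. Thus $z^\top M_\varepsilon z=O(\varepsilon^{2k})$, and Lemma~\ref{lem:relation} applies with $a_\varepsilon$ a small fixed multiple of $\varepsilon^{2k-2}$.

(iii) Put $d=\lfloor\log_2(k+1)\rfloor$. The kernel matrix of $\{0,\varepsilon\}^d$ is the $d$th tensor power of the matrix of two points. It has $\gamma=(1+e^{-\varepsilon})^d$, which tends to $2^d\geq(k+1)/2$. Add $k+1-2^d$ points and move them far from the cube and from each other. For fixed $\varepsilon$ the enlarged matrix tends to the direct sum of the old matrix and an identity matrix, which has the same $\gamma$. Now let $\varepsilon\to0$.
\end{proof}

\paragraph{The scope of the threshold.}
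Theorems~\ref{thm:landmarks} and~\ref{thm:threshold} determine the order of $\Gamma_k$ for every Mat\'ern kernel. It is bounded when $\nu<1$ and equals $k+1$ when $\nu\geq1$. They do not determine the best constant for the Laplace kernel. Two nearby points show that it is at least $2$, while our proof gives a large value that we have not tried to optimize. The examples for $\nu\geq1$ use a dimension that grows with $k$, and we leave open whether those kernels have a bounded ratio in each fixed dimension.

\subsubsection*{AI Use Statement}
This paper, including its proofs, was written by a generative AI model.

\end{document}
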